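# Accelerated proximal regularization and the number of linear systems needed for variational inequalities of the second kind

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider discretized variational inequalities of the second kind, such as Bingham flow and contact with given friction. The non-smooth term is a sum of $N$ Euclidean norms, and the symmetric positive definite operator has a reserve of monotonicity dominating the sum of their squares. A proximal method with non-quadratic regularization is shown to reach the normalized energy error $\delta$ after $N^{1/5}\delta^{-2/5}$ linear systems of Newton type, up to logarithmic factors. For $N^{-3/4}\ll\delta\ll N^{-1/3}$ this improves both the bound $\delta^{-1}$ of accelerated dual gradient methods and the bound $N^{1/2}$ of interior point methods. For deterministic methods which access the strain operator only through such systems, the minimum of the three quantities is the worst-case complexity, again up to logarithmic factors. The same method solves limit load and $\ell_\infty$-regression problems to relative accuracy $\epsilon$ with $(N/\epsilon)^{1/3}$ systems, up to logarithmic factors.

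**Keywords:** variational inequalities, proximal point methods, reserve of monotonicity, Newton's method, oracle complexity

## 1. Introduction

Let $X$ be a Euclidean space and $Y=(\mathbb R^d)^N$. All Euclidean norms are denoted by $|\cdot|$. Given a symmetric positive definite operator $A$ on $X$, a linear map $L:X\to Y$ and $f\in X$, we study the problem

$$(P)\qquad \text{find } u^*\in X:\quad \langle Au^*-f,u-u^*\rangle+j(u)-j(u^*)\ge0\quad\forall u\in X,$$

where $j(u)=\sum_{i=1}^N|(Lu)_i|$. It is supposed that $A-L^*L$ is monotone, that is,

$$|u|_A^2:=\langle Au,u\rangle\ge|Lu|^2\quad\forall u\in X.\tag{1}$$

A point $u$ is called a *$\delta$-solution* if $|u-u^*|_A\le\delta\sqrt N$.

Finite element approximations of Bingham flow and of coercive contact problems with given friction have this form (see Glowinski, Lions and Trémolières, 1981). There $(Lu)_i$ is the strain rate or the tangential displacement at a quadrature point. On quasi-uniform meshes, after multiplying the energy by $N$ and rescaling $u$ by a constant, (1) holds and $\delta$ is proportional to the error in the usual energy norm.

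Kaplan and Tichatschke (2002) call an operator like $L^*L$ in (1) a *reserve of monotonicity*. They combine such a reserve with non-quadratic proximal terms and successive approximation of the data, paying special attention to positively homogeneous functionals $j$. They expect the reserve to speed up the computation, but their convergence theorem gives no rate. Our purpose is to determine how much acceleration these ingredients can give for $(P)$.

Counting proximal steps does not answer this question, because one step can be as hard as the original problem. We count linear systems instead. A *linear solve* is the computation of $u$ and $Lu$ from

$$(A+L^*DL)u=r-L^*c,\tag{2}$$

where the method chooses $r\in X$, $c\in Y$ and $D=\operatorname{diag}(D_1,\dots,D_N)$ with symmetric positive semidefinite $d\times d$ blocks. These are the systems of Uzawa's method, of reweighted least squares, and of Newton's method for smoothed, barrier and augmented Lagrangian formulations. Products with $L$ and $L^*$ correspond to $D=0$.

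For $|f|_{A^{-1}}=O(\sqrt N)$, two bounds are classical:

- the accelerated gradient method for the dual problem needs $O(1/\delta)$ solves (Beck and Teboulle, 2009; for Bingham flow, Treskatis, Moyers-González and Price, 2016);
- the short-step barrier method needs $O(\sqrt N\ln(2N/\delta))$ solves (Nesterov and Nemirovskii, 1994).

Better bounds are known under additional structure. We mention unit capacity flows (Mądry, 2013), $M$-matrices (Vladu, 2025) and multilevel discretizations satisfying regularity hypotheses (Loisel, 2023). Lower bounds for particular families of interior point methods were given by Todd and Ye (1996) and Deza, Nematollahi and Terlaky (2008).

In comparison with these works, the following is proved here. Logarithmic factors are omitted.

- Under (1) alone, $N^{1/5}\delta^{-2/5}$ solves suffice (Theorem 2). For plane Bingham flow, or friction on a two-dimensional surface, one has $N\asymp h^{-2}$ on a mesh of size $h$. For $\delta\asymp h$ both classical bounds equal $h^{-1}$, whereas the new bound is $h^{-4/5}$.
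- For deterministic methods which access $L$ only through (2), the worst-case number of solves is
$$\min\{\delta^{-1},\ N^{1/5}\delta^{-2/5},\ N^{1/2}\}\tag{3}$$
(Theorem 4). Thus the new method is optimal in this model throughout the range $N^{-3/4}\le\delta\le N^{-1/3}$.
- The limit load problem associated with $(P)$ is solved to relative accuracy $\epsilon$ with $N^{1/3}\epsilon^{-1/3}$ solves (Theorem 3). This is optimal in the same model for $N^{-1/2}\le\epsilon<1/8$.

For $d=1$ the last problem is $\ell_\infty$-regression. The line of work started by Christiano et al. (2011) led to the bound $N^{1/3}\epsilon^{-2/3}$ (Ene and Vladu, 2019; Carmon et al., 2020). The versions with Lewis weights (Jambulapati, Liu and Sidford, 2022; Manoj and Patel, 2026) replace $N$ by a rank and keep the power of $\epsilon$.

The method uses the reserve differently from Kaplan and Tichatschke. It splits the quadrature points according to the distance of the current multiplier from the boundary of the unit ball. Far from the boundary, the Hessian of the regularizing functional is stable and Newton's method applies. Close to it, the proximal term is so strong that, owing to (1), an explicit update suffices. A barrier term keeps the solution within distance about $\sqrt N$ in the resulting metric.

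The acceleration scheme in Section 3 is adapted from earlier work. It is that of Monteiro and Svaiter (2013), with the momentum damping of Carmon et al. (2022). Its combination with local stability of the Hessian is due to Carmon et al. (2020).

Section 2 describes the method. The auxiliary problems are solved in Section 3, and the complexity bounds are derived in Section 4. Section 5 proves the lower bounds, using two lemmas placed in the Appendix.

## 2. Proximal method with a variable metric

The following conventions are used throughout. Arithmetic is exact, and only linear solves are counted. The other operations in our method are vector operations and independent problems in $\mathbb R^d$. The letters $C$ and $c_0$ denote positive absolute constants, whose values may change, and $a_+=\max\{a,0\}$.

Put $G=LA^{-1}L^*$, $b=LA^{-1}f$ and $K=\{x\in Y:|x_i|\le1\ \forall i\}$. The dual of $(P)$ is

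$$(D)\qquad \text{minimize } q(x)=\tfrac12\langle Gx,x\rangle-\langle b,x\rangle\ \text{ on } K.$$

Condition (1) gives $0\preceq G\preceq I$. Fix a solution $x^*$ of $(D)$ and let $q^*=q(x^*)\le0$. With $u(x)=A^{-1}(f-L^*x)$, the optimality conditions yield $u^*=u(x^*)$ and

$$\tfrac12|u(x)-u^*|_A^2=\tfrac12\langle G(x-x^*),x-x^*\rangle\le q(x)-q^*\quad\forall x\in K.\tag{4}$$

One solve with $r=f$ provides the unique solution $p=Lu$ of

$$p=b-G(Dp+c).\tag{5}$$

In particular, $D=0$ gives $p=-\nabla q(c)$. The method uses only (5) and the inequality $0\preceq G\preceq I$.

Let $\bar\Delta\in(0,N]$ be the required accuracy for $q$, and put

$$\Delta_0=N+\sum_i|b_i|,\qquad \ell=2\ln\bigl(96\Delta_0(1+1/\bar\Delta)\bigr).$$

Then $|q^*|\le\Delta_0$. Since $e^\ell-1\ge\ell e^{\ell/2}$, we have

$$e^\ell-1\ge96\,\ell\max\{N,\Delta_0/\bar\Delta\}.\tag{6}$$

The regularizing functional is generated by

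$$\psi(s)=\begin{cases}-\ln(1-s),&s\le0,\\ e^s-1,&s\ge0.\end{cases}$$

This function joins the modified barrier of Polyak (1992) to the kernel of the exponential multiplier method (Tseng and Bertsekas, 1993). It is of class $C^2$, satisfies $0<\psi''\le\psi'$, and both $\ln\psi'$ and $\ln\psi''$ are Lipschitz continuous with constant $2$.

With $x\in\operatorname{int}K$ and $\Delta>0$ we associate

$$t_i=1-|x_i|^2,\qquad \underline t=\min_it_i,\qquad (v,w)=\sum_i\frac{\langle v_i,w_i\rangle}{t_i},\qquad\|w\|^2=(w,w),$$

$$\mu=\frac{\Delta}{8N\ell},\qquad\sigma=\frac{\Delta}{900N\ell},\qquad s_i(w_i)=\frac{\ell(|w_i|^2-1)}{t_i},\qquad\phi_i=\mu\,\psi\circ s_i,$$

and the functional

$$\Phi(w)=q(w)+\sum_i\phi_i(w_i)+\frac\sigma2\|w-x\|^2,\qquad w\in Y.$$

It is strongly convex with modulus $\sigma$ in the norm $\|\cdot\|$. Denote its minimizer by $w^*$ and its minimum by $\Phi^*$.

**Variable metric proximal method (VPM).** Start with $x=0$, $\Delta=\Delta_0$. While $\Delta>\bar\Delta$, solve

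$$(P_{x,\Delta})\qquad\text{find }\hat w\in Y:\quad\Phi(\hat w)\le\Phi^*+\sigma\underline t/16,$$

and replace $(x,\Delta)$ by

$$x^+=\Bigl(\frac34-\eta\Bigr)x+\frac14\hat w,\qquad\Delta^+=\frac{15}{16}\Delta,\qquad\text{where }\ \eta=\frac{\Delta}{16(\Delta+|q(x)|)}.\tag{7}$$

One such update is called a *stage*.

**Definition 1** *A pair $(x,\Delta)$ with $x\in\operatorname{int}K$ and $0<\Delta\le\Delta_0$ is admissible if*

*(B1)* $\ q(x)-q^*\le\Delta$;

*(B2)* $\ \|x-x^*\|^2\le225N\ell$;

*(B3)* $\ 1/\underline t\le16(2+|q^*|/\Delta)$.

The starting pair is admissible. The essential condition is B2, because the weights $1/t_i$ in the norm become large as $\Delta$ decreases.

## 3. Solution of Problem $(P_{x,\Delta})$

In this section $(x,\Delta)$ is admissible and $\Delta>\bar\Delta$. We use the outer approximation of $K$ given by

$$\widetilde K=\{w\in Y:|w_i|^2\le1+t_i\ \forall i\}.$$

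**Lemma 1** *The inequalities*

$$\Phi(x)\le q^*+\Delta,\qquad q^*-\tfrac98\Delta\le\Phi^*\le\Phi(x^*)\le q^*+\tfrac18\Delta,\qquad\Phi\ge q-\tfrac18\Delta$$

*hold. Moreover, $\Phi(w)\le q^*+10\Delta$ implies $w\in\widetilde K$.*

*Proof.* On $K$ all $\phi_i$ are non-positive, so the two upper bounds follow from B1 and B2. By B3, $1/\underline t\le48\Delta_0/\bar\Delta$. Hence (6) gives $\phi_i\ge-\mu\ln(1+\ell/t_i)\ge-\mu\ell$, and therefore $\Phi\ge q-\Delta/8$.

Let $p^*=-\nabla q(x^*)$. Optimality means $\langle p_i^*,x_i^*\rangle=|p_i^*|$ for all $i$. By convexity and $|w_i|\le(1+|w_i|^2)/2$,

$$q(w)-q^*\ge\frac12\sum_i|p_i^*|(1-|w_i|^2)\quad\forall w\in Y.$$

Taking $w=x$ shows that $\frac12\sum_i|p_i^*|t_i\le\Delta$. For arbitrary $w$, put $\bar s=\max_i s_i(w_i)_+$. Then $q(w)-q^*\ge-\Delta\bar s/\ell$, and

$$\Phi(w)-q^*\ge-\Delta\bar s/\ell-\Delta/8+\mu(e^{\bar s}-1).$$

If $w\in\widetilde K$, then $\bar s\le\ell$ and the right-hand side is at least $-9\Delta/8$. Otherwise $\bar s>\ell$, and (6) gives $e^{\bar s}-1\ge96N\bar s$. The right-hand side is then at least $11\Delta\bar s/\ell-\Delta/8>10\Delta$. ∎

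We minimize $\Phi$ by inexact proximal steps. Their least regularization parameter $\gamma$ is one of the numbers

$$\gamma_1=(\Delta^3/N)^{1/5},\qquad\gamma_2=\Delta(N\underline t^2)^{-1/3}.$$

Put

$$\tau=\max\{\gamma/2,\underline t\},\qquad\varrho=\frac{\sqrt\tau}{64\ell}.$$

A prime on a functional on $Y$ denotes its gradient with respect to $(\cdot,\cdot)$. Note that $N$, $|b|$, $1/\underline t$ and $\Delta^{\pm1},\mu^{\pm1},\sigma^{\pm1},\gamma^{\pm1},\varrho^{\pm1}$ are all bounded by $e^{C\ell}$.

**Lemma 2** *For each $y\in\widetilde K$, at most $C\ell^2$ solves suffice to find $\chi\ge\gamma$ and $w\in Y$ such that*

$$\|\Phi'(w)+\chi(w-y)\|\le\frac\chi2\|w-y\|,\tag{8}$$

*and either $\chi=\gamma$ or $\|w-y\|\ge\varrho/3$.*

*Proof.* For $\gamma\le\chi\le\max\{\gamma,2\|\Phi'(y)\|/\varrho\}$, consider

$$\Psi_\chi(w)=\Phi(w)+\frac\chi2\|w-y\|^2=q(w)+\sum_ih_i(w_i),$$

where $h_i$ is the sum of $\phi_i$ and the $i$-th parts of the two proximal terms. Since $s_i(y_i)\le\ell$, these values of $\chi$ are bounded by $e^{C\ell}$. Let $\bar w=\bar w_\chi$ minimize $\Psi_\chi$. We first show that (8) is reached after $C\ell$ solves, provided that

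$$\|\bar w_\chi-y\|\le\varrho.\tag{9}$$

*Stability of the Hessians.* Let $\mathcal B=\{i:t_i\le\gamma/2\}$ and let $\mathcal I$ be its complement. For $i\in\mathcal B$, the function $h_i$ is strongly convex with modulus $\chi/t_i\ge2$.

For $i\in\mathcal I$, let $U_i$ be the closed ball with centre $y_i$ and radius $t_i/(64\ell)$, and let $W_i=\nabla^2h_i(y_i)$. As $t_i\ge\tau$, (9) implies $\bar w_i\in U_i$. With $s=s_i(w_i)$, the Hessian form of $\phi_i$ at $w_i$ is

$$v\mapsto\mu\Bigl[\frac{2\ell}{t_i}\psi'(s)|v|^2+\frac{4\ell^2}{t_i^2}\psi''(s)\langle w_i,v\rangle^2\Bigr].$$

Because $|y_i|\le\sqrt2$, we have $|s-s_i(y_i)|\le1/20$ on $U_i$. So $\psi'$ and $\psi''$ change by factors between $e^{-1/10}$ and $e^{1/10}$. Furthermore,

$$\frac{2\ell}{t_i}\sqrt{\psi''}\,|\langle w_i-y_i,v\rangle|\le\frac1{32}\sqrt{\psi'}\,|v|.$$

Thus, for fixed $s$, replacing $y_i$ by $w_i$ changes the square root of the form by a factor between $31/32$ and $33/32$. Consequently,

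$$\tfrac34W_i\preceq\nabla^2h_i(w_i)\preceq\tfrac54W_i\quad\forall w_i\in U_i.\tag{10}$$

*The iteration.* Start at $w=y$. Given $w$ with $w_i\in U_i$ for $i\in\mathcal I$, define $\tilde w$ and $p=b-G\tilde w$ by

$$\tilde w_i=w_i\quad(i\in\mathcal B),\qquad\nabla h_i(w_i)+W_i(\tilde w_i-w_i)=p_i\quad(i\in\mathcal I).$$

This is one equation (5), with $D_i=0$ on $\mathcal B$ and $D_i=W_i^{-1}$ on $\mathcal I$. For $i\in\mathcal I$, let $w_i^+$ be the projection of $\tilde w_i$ onto $U_i$ in the norm of $W_i$. For $i\in\mathcal B$, determine $w_i^+$ from $\nabla h_i(w_i^+)=p_i$.

Denote by $e,\tilde e,e^+$ the differences of $w,\tilde w,w^+$ from $\bar w$. With $W=\operatorname{diag}(W_i)_{i\in\mathcal I}$, put

$$\omega^2=|e_{\mathcal B}|^2+\tfrac1{16}|e_{\mathcal I}|_W^2,\qquad\theta_i=e_i-W_i^{-1}\bigl(\nabla h_i(w_i)-\nabla h_i(\bar w_i)\bigr)\quad(i\in\mathcal I).$$

By (10), $|\theta|_W\le|e_{\mathcal I}|_W/4$. Subtracting the optimality condition for $\bar w$ gives

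$$(G\tilde e)_{\mathcal I}+W(\tilde e_{\mathcal I}-\theta)=0.$$

Hence $\tilde e$ minimizes $\langle Gv,v\rangle+|v_{\mathcal I}-\theta|_W^2$ subject to $v_{\mathcal B}=e_{\mathcal B}$. Comparing with $v_{\mathcal I}=0$ and using the reserve in the form $G\preceq I$, we obtain

$$\langle G\tilde e,\tilde e\rangle+|\tilde e_{\mathcal I}-\theta|_W^2\le\omega^2.$$

Therefore $|e^+_{\mathcal I}|_W\le|\tilde e_{\mathcal I}|_W\le2\omega$ and $|e^+_{\mathcal B}|\le\frac12|G\tilde e|\le\omega/2$. Each iteration thus reduces $\omega^2$ at least by half.

The $i$-th block of $\nabla\Psi_\chi(w^+)$ equals $(Ge^+-G\tilde e)_i$ on $\mathcal B$, and $(Ge^+)_i+\nabla h_i(w_i^+)-\nabla h_i(\bar w_i)$ on $\mathcal I$. The matrices $W_i^{\pm1}$ are bounded by $e^{C\ell}$. So after $k$ iterations

$$\|\Psi_\chi'(w)\|\le2^{-k/2}e^{C\ell}\|y-\bar w\|.$$

For some $k\le C\ell$, fixed in advance, this is at most $\frac\chi4\|y-\bar w\|$. Strong convexity then gives $\|w-y\|\ge\frac34\|y-\bar w\|$, and (8) follows.

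*The choice of $\chi$.* Try $\chi=\gamma,2\gamma,4\gamma,\dots$. For each value perform $k$ iterations, test (8), and stop at the first success. Since $\|\bar w_\chi-y\|\le\|\Phi'(y)\|/\chi$, success occurs in the range of $\chi$ considered above, after at most $C\ell$ trials.

If the accepted $\chi$ exceeds $\gamma$, then (9) fails for $\chi/2$. By (8), $\|\Psi_{\chi/2}'(w)\|\le\chi\|w-y\|$, so that $\|w-\bar w_{\chi/2}\|\le2\|w-y\|$. Hence $\varrho<3\|w-y\|$. ∎

**Theorem 1** *Let $(x,\Delta)$ be admissible and $\Delta>\bar\Delta$. Then Problem $(P_{x,\Delta})$ can be solved with at most*

$$C\ell^3+C\ell^4\min\bigl\{(N^2/\Delta)^{1/5},\ (N/\underline t)^{1/3}\bigr\}$$

*linear solves.*

*Proof.* Put $\alpha=\sqrt{\sigma/\gamma}$ and start with $v=z=x$. Given $v,z\in\widetilde K$, apply Lemma 2 at $y=(v+\alpha z)/(1+\alpha)$. With $\beta=\gamma/\chi$, $a=\alpha\beta$ and $g=\Phi'(w)$, define

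$$v^+=\frac{(1-\beta)v+(\beta+a)w}{1+a},\qquad z^+=\Pi\Bigl(\frac{z+a(w-g/\sigma)}{1+a}\Bigr).$$

Here $\Pi$ is the blockwise radial projection onto $\widetilde K$. By Lemma 1, $w^*\in\widetilde K$, so $\Pi$ does not increase the distance to $w^*$. Consider

$$E=\Phi(v)-\Phi^*+\frac\sigma2\|z-w^*\|^2.$$

Convexity gives

$$(1+a)(\Phi(v^+)-\Phi^*)\le\Phi(v)-\Phi^*+a(\Phi(w)-\Phi^*)+\beta(g,w-v).$$

For the second term of $E$ we have

$$(1+a)\|z^+-w^*\|^2\le\|z-w^*\|^2+a\|w-g/\sigma-w^*\|^2-\frac a{1+a}\|w-g/\sigma-z\|^2.$$

Strong convexity and Young's inequality give, respectively,

$$\frac\sigma2\|w-g/\sigma-w^*\|^2\le\Phi^*-\Phi(w)+\frac{\|g\|^2}{2\sigma},$$

$$\frac{\sigma}{2(1+a)}\|w-g/\sigma-z\|^2\ge-(g,w-z)+\frac{1-a}{2\sigma}\|g\|^2.$$

Combining these four inequalities and using $a^2/\sigma=\beta/\chi$, we find

$$(1+a)E^+\le E+\beta\Bigl[(1+\alpha)(g,w-y)+\frac{\|g\|^2}{2\chi}\Bigr].$$

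Squaring (8) shows that $(g,w-y)+\|g\|^2/(2\chi)\le-\frac38\chi\|w-y\|^2$. In particular $(g,w-y)\le0$. Thus

$$(1+\alpha\beta)E^+\le E-\tfrac38\gamma\|w-y\|^2.\tag{11}$$

Initially $E\le2(\Phi(x)-\Phi^*)\le5\Delta$. By (11) and Lemma 1, all points $v$ stay in $\widetilde K$, so the process is well defined.

A step with $\chi>\gamma$ decreases $E$ by at least $\gamma\varrho^2/24$. There are therefore at most $C\ell^2\Delta/(\gamma\tau)$ such steps. A step with $\chi=\gamma$ divides $E$ by at least $1+\alpha$. We stop after $k$ steps of this second type, where $k$ is the least integer with $5\Delta(1+\alpha)^{-k}\le\sigma\underline t/16$, and return $\hat w=v$. Here $k\le C\ell(1+1/\alpha)$.

By Lemma 2, the number of solves is at most

$$C\ell^3+C\ell^4\Bigl(\sqrt{\frac{\gamma N}{\Delta}}+\frac{\Delta}{\gamma\tau}\Bigr).$$

For $\gamma=\gamma_1$, use $\tau\ge\gamma/2$: the bracket is at most $3(N^2/\Delta)^{1/5}$. For $\gamma=\gamma_2$, use $\tau\ge\underline t$: it is at most $2(N/\underline t)^{1/3}$. ∎

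## 4. Convergence analysis

The next lemma shows that the bound B2 is restored at every stage, although the norm changes.

**Lemma 3** *If $(x,\Delta)$ is admissible and $\Delta>\bar\Delta$, then the pair (7) is admissible.*

*Proof.* Lemma 1 gives $\hat w\in\widetilde K$, $\Phi(\hat w)\le q^*+\Delta/4$ and $q(\hat w)\le q^*+\Delta/2$. The point $x^+$ is a convex combination of $x$, $\hat w$ and $0$. Since $|q^*|\le|q(x)|+\Delta$,

$$q(x^+)-q^*\le\tfrac34\Delta+\tfrac18\Delta+\eta|q^*|\le\tfrac{15}{16}\Delta.$$

This is B1.

Put $\hat t_i=1-|\hat w_i|^2\ge-t_i$ and $t_i^+=1-|x_i^+|^2$. By concavity and $t_i\le1$,

$$t_i^+\ge\bigl(\tfrac34-\eta\bigr)t_i+\tfrac14\hat t_i+\eta\ge\max\bigl\{\eta,\ \tfrac12t_i+\tfrac14(\hat t_i)_+\bigr\}.\tag{12}$$

So $x^+\in\operatorname{int}K$. Since $|q(x)|\le|q^*|+\Delta$, we have $1/\eta\le16(2+|q^*|/\Delta)$, and B3 follows.

To prove B2, put $t_i^*=1-|w_i^*|^2$. Apply the gradient inequality to $\psi$ and expand the quadratic functions $s_i$ at $w_i^*$. Since $\Phi'(w^*)=0$, this gives, for every $v\in Y$,

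$$\Phi(v)-\Phi^*\ge\sum_i\frac{\mu\ell}{t_i}\psi'(s_i(w_i^*))|v_i-w_i^*|^2\ge\mu\sum_i\frac{|v_i-w_i^*|^2}{t_i+(t_i^*)_+}.$$

The accuracy in $(P_{x,\Delta})$ ensures $\|\hat w-w^*\|^2\le\underline t/8$, hence $|\hat w_i-w_i^*|\le t_i/\sqrt8$. Both points belong to $\widetilde K$, so $|\hat t_i-t_i^*|\le t_i$. Now (12) yields $t_i+(t_i^*)_+\le4t_i^+$. If $\|\cdot\|_+$ denotes the norm associated with $x^+$, we conclude that

$$\|v-w^*\|_+^2\le\frac4\mu(\Phi(v)-\Phi^*)\quad\forall v\in Y.$$

Use this for $v=x^*$ and for $v=\bar x:=\frac34x+\frac14\hat w$. By Lemma 1 and convexity,

$$\|\bar x-x^*\|_+^2\le\frac8\mu\Bigl(\frac{10}8+\frac{17}8\Bigr)\Delta=216N\ell.$$

Finally, (12) gives $\|x^+-\bar x\|_+^2=\eta^2\|x\|_+^2\le N/16$. Hence $\|x^+-x^*\|_+\le15\sqrt{N\ell}$. ∎

**Theorem 2** *Let (1) hold, let $|f|_{A^{-1}}\le\lambda\sqrt N$ with $\lambda\ge1$, and let $0<\delta\le1$. Then the VPM provides a $\delta$-solution of $(P)$ after at most*

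$$C\,N^{1/5}\delta^{-2/5}\ln^4(2\lambda N/\delta)$$

*linear solves. The constant does not depend on $d$ or $\dim X$.*

*Proof.* Take $\bar\Delta=\delta^2N/2$. Since $|b|\le|f|_{A^{-1}}$, we have $\Delta_0\le2\lambda N$ and $\ell\le C\ln(2\lambda N/\delta)$. By Lemma 3 and (4), the final point $x$ gives the $\delta$-solution $u(x)$.

There are at most $C\ell$ stages, and the values of $\Delta$ form a geometric progression bounded below by $\bar\Delta$. Summing the first bound of Theorem 1 gives $C\ell^4(N^2/\bar\Delta)^{1/5}$ solves. ∎

A standard contraction argument extends the result to nonlinear and non-symmetric operators.

**Corollary 1** *Let (1) hold and $0<\delta\le1$. Let $\mathcal Q:X\to X$ be such that $\mathcal Q-A$ is monotone, $|\mathcal Q(0)|_{A^{-1}}\le2\sqrt N$, and $|\mathcal Q(u)-\mathcal Q(v)|_{A^{-1}}\le\kappa|u-v|_A$ for all $u,v$. Then a $\delta$-solution of $0\in\mathcal Q(u)+\partial j(u)$ can be found with $C\kappa^2\ln(4/\delta)$ evaluations of $\mathcal Q$ and*

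$$C\kappa^2N^{1/5}\delta^{-2/5}\ln^5(2\kappa N/\delta)$$

*linear solves.*

*Proof.* The solution map $U:f\mapsto u^*$ of $(P)$ is nonexpansive from $|\cdot|_{A^{-1}}$ to $|\cdot|_A$. By the homogeneity of $j$, the required solution is the fixed point of

$$u\mapsto\kappa^{-2}U(\kappa^2Au-\mathcal Q(u)).$$

This map is a contraction with factor $\sqrt{1-\kappa^{-2}}\le1-1/(2\kappa^2)$, and the solution has $A$-norm at most $2\sqrt N$. Iterate from $0$, evaluating $U$ by Theorem 2 with accuracy $\delta/4$. The accumulated evaluation error is at most $\delta\sqrt N/2$, and all loads have norm at most $C\kappa^2\sqrt N$. Hence $\lceil2\kappa^2\ln(4/\delta)\rceil$ iterations suffice. ∎

We turn to the limit load problem. For injective $L$ and $f\ne0$, it asks for

$$\Lambda=\min\{\max_i|x_i|:\ L^*x=f\}.$$

This number decides whether the body stays at rest: $u^*=0$ holds exactly when $\Lambda\le1$. It does not depend on $A$, so we take $A=L^*L$, and (2) becomes a weighted least squares problem. Every affine subspace of $Y$ not containing $0$ can be written as $\{x:L^*x=f\}$. Thus $\ell_\infty$-regression is included.

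**Theorem 3** *Let $L$ be injective, $A=L^*L$, $f\ne0$ and $0<\epsilon\le1$. A point $\hat x$ with $L^*\hat x=f$ and $\max_i|\hat x_i|\le(1+\epsilon)\Lambda$ can be found with at most*

$$C(N/\epsilon)^{1/3}\ln^5(2N/\epsilon)$$

*linear solves.*

*Proof.* Now $G$ is the orthogonal projector onto the range of $L$, and the constraint reads $Gx=b$. Put $e=b/|b|$. Then $G_0=G-ee^\top$ is also an orthogonal projector, and

$$\vartheta:=\max\{\langle e,x\rangle:x\in K,\ G_0x=0\}=|b|/\Lambda\in[1,\sqrt N].$$

We apply the VPM to

$$q_0(x)=\tfrac12|G_0x|^2-\nu\langle e,x\rangle,\qquad\nu=\frac{\epsilon}{2\sqrt N},\qquad\bar\Delta=\frac{\epsilon\nu}9.$$

A solve with $r=0$ applies $(I+GD)^{-1}G$ to any vector. Since $Ge=e$, equation (5) for $q_0$ costs two solves by the Sherman–Morrison formula.

For $x\in K$ put $\rho=|G_0x|$ and $\tilde x=(x-G_0x)/(1+\rho)$. Then $\tilde x\in K$, $G_0\tilde x=0$ and

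$$\langle e,x\rangle=(1+\rho)\langle e,\tilde x\rangle\le(1+\rho)\vartheta.$$

It follows that the minimum $q_0^*$ satisfies $\nu\vartheta\le|q_0^*|\le2\nu\vartheta$.

Stop at the first pair with $8\Delta\le-\epsilon q_0(x)$. By B1, this happens no later than when $\Delta\le\epsilon|q_0^*|/9$, a threshold which is at least $\bar\Delta$. So in every executed stage B3 gives $1/\underline t\le C/\epsilon$. The second bound of Theorem 1, summed over at most $C\ell$ stages, gives the stated count.

At termination, $\Delta\le\epsilon\nu\vartheta/4$ and $q_0(x)\le-(1-\epsilon/4)\nu\vartheta$. Hence

$$\langle e,x\rangle\ge\Bigl(1-\frac\epsilon4\Bigr)\vartheta+\frac{\rho^2}{2\nu}\ge\vartheta\Bigl(1+\rho-\frac\epsilon4-\frac{\nu\vartheta}2\Bigr).$$

Therefore $\langle e,\tilde x\rangle\ge(1-\epsilon/2)\vartheta$, and $\hat x=|b|\,\tilde x/\langle e,\tilde x\rangle$ has the required properties. ∎

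## 5. Lower bounds

In this section a *method* is any deterministic procedure which knows $X$, $N$, $d$, $A$ and $f$, and learns about $L$ only through linear solves. Its other computations are unrestricted.

Fix $d\ge1$. Let $\mathcal N(N,\delta)$ be the least number of solves with which some method finds a $\delta$-solution of every problem satisfying (1) and $|f|_{A^{-1}}\le2\sqrt N$. Let $\mathcal M(N,\epsilon)$ be the corresponding number for the task of Theorem 3.

We use a resisting oracle in the sense of Nemirovsky and Yudin (1983). The local notation of Sections 3 and 4 is no longer in force. Products and quotients of vectors in $\mathbb R^N$ are taken componentwise.

**Lemma 4** *Let $d=1$, let $k\ge0$ be an integer, and suppose $m:=3k+5\le\sqrt N/1000$. Put*

$$H=\frac N{256m},\qquad\Theta=\frac{H^4}{64N^2},\qquad n_2=\lfloor\min\{H,\Theta\}\rfloor,\qquad t=\frac{n_2}{4H}.$$

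*Let $\dim X=\lfloor N/2\rfloor$ and $A=I$. There is $f$ with $|f|\le2\sqrt N$ and the following property. For every method using at most $k$ solves there are isometries $L_0,L_1:X\to\mathbb R^N$ which give it the same answers, while the corresponding solutions and limit loads satisfy*

$$u_0^*=0,\quad\Lambda_0\le1,\qquad\qquad|u_1^*|\ge\frac1{128}\sqrt{\frac{n_2}m},\quad\Lambda_1\ge1+t.$$

*Proof.* We have $H^2\ge8N$, so $\Theta\ge1$ and $n_2\ge1$. Put $n_1=\lfloor\Theta/n_2\rfloor$. Either $n_1=1$ or $n_1\le2\Theta/H$. Consequently,

$$\Theta/2\le n_1n_2\le\Theta,\qquad1\le n_1\le H^2/(8N)\le H.\tag{13}$$

We maintain subspaces $S,R\subset\mathbb R^N$ and vectors $\xi,\zeta$ such that

$$S\perp R,\qquad\xi\perp R,\qquad\zeta\perp S,\qquad\langle\xi,\zeta\rangle=N.\tag{14}$$

The range of $L$ will contain $S$ and be orthogonal to $R$. Initially $S=R=\{0\}$ and $\xi=\zeta=\mathbf 1$. The vectors $\xi-\mathbf 1$ and $\zeta-\mathbf 1$ evolve by Lemma A.2, with heights $H/n_1$ and $H/n_2$ and with at most $mn_1$ and $mn_2$ requests, respectively.

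*The splitting step.* Suppose that $\dim S+\dim R+3\le m$. Given a positive vector $\omega$ and any $y\in\mathbb R^N$, we construct a decomposition $y=\omega p+z$ and update $\xi,\zeta$ so that (14) remains true when $p$ is added to $S$ and $z$ to $R$.

Put $\hat y=y/\sqrt\omega$ and

$$Z=\sqrt\omega\,(S+\mathbb R\xi)+(R+\mathbb R\zeta)/\sqrt\omega+\mathbb R\hat y.$$

Choose disjoint index sets $J_1,J_2$ of size at least $N/3$ with $\min_{J_1}\omega\ge\max_{J_2}\omega$. Make $n_1$ requests $(J_1,\sqrt\omega Z)$ for $\xi$ and $n_2$ requests $(J_2,Z/\sqrt\omega)$ for $\zeta$. Denote the total increments by $a_1,a_2$, and put $\hat a_1=\sqrt\omega\,a_1$, $\hat a_2=a_2/\sqrt\omega$.

These two vectors are orthogonal to $Z$ and have disjoint supports. So $\xi^+=\xi+a_1$ and $\zeta^+=\zeta+a_2$ satisfy (14). Each $a_l$ has $n_l$ entries of size at least $H/(2n_l)$. By the ordering of the weights and (13),

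$$|\hat a_1||\hat a_2|\ge\frac{H^2}{4\sqrt{n_1n_2}}\ge2N.\tag{15}$$

Let $Z_1=\sqrt\omega\,(S+\mathbb R\xi^+)$ and $Z_2=(R+\mathbb R\zeta^+)/\sqrt\omega$. Elements $v_l\in Z_l$ can be written as $v_l=v_l^0+\alpha_l\hat a_l$, with $v_l^0\in Z$ and $\langle v_1^0,v_2^0\rangle=\alpha_1\alpha_2N$. By (15),

$$|v_1+v_2|^2=|v_1^0-v_2^0|^2+4\alpha_1\alpha_2N+\alpha_1^2|\hat a_1|^2+\alpha_2^2|\hat a_2|^2\ge|v_1^0-v_2^0|^2.$$

Since $\hat y\in Z$, it follows that $|\langle\hat y,v_1-v_2\rangle|\le|\hat y||v_1+v_2|$. Thus $v_1+v_2\mapsto\langle\hat y,v_1-v_2\rangle$ is a well-defined linear functional on $Z_1+Z_2$, of norm at most $|\hat y|$. As $Z_1+Z_2\ne\mathbb R^N$, it is represented by some $\theta\in\mathbb R^N$ with $|\theta|=|\hat y|$. Define

$$p=\frac{\hat y+\theta}{2\sqrt\omega},\qquad z=\frac{\sqrt\omega\,(\hat y-\theta)}2.$$

Then $y=\omega p+z$, $p\perp z$, $p\perp R+\mathbb R\zeta^+$ and $z\perp S+\mathbb R\xi^+$, as required.

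*The answers.* Along with (14) we maintain an isometry $L$ from a subspace of $X$ onto $S$, extending it whenever $S$ grows. First split $g=(1+t)\mathbf 1$ with $\omega=\mathbf 1$, and choose $f$ with $Lf=p$. Then $|f|\le|g|\le2\sqrt N$.

Suppose the method submits $(D,r,c)$. If $L$ is not yet defined at $r$, extend it by sending the new unit direction to a unit vector orthogonal to $S+R+\mathbb R\zeta$. Then split $y=Lr-c$ with $\omega_i=1+D_i$, and return $u=L^{-1}p$ and $p$.

There are at most $k+1$ splitting steps, and $\dim S+\dim R\le3k+2$ throughout. So all steps are possible.

Consider any isometric extension of $L$ to $X$ with range orthogonal to $R$. It satisfies $f=L^*g$, and for every query

$$(I+L^*DL)u=L^*(\omega p)=L^*(y-z)=r-L^*c.$$

All answers are therefore exact for it. By (14) and $m\le\dim X\le N-m$, there is such an extension $L_0$ whose range is orthogonal to $\zeta$, and another one, $L_1$, whose range contains $\xi$.

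*The two problems.* Lemma A.2 gives $\frac34\le\zeta_i\le\frac54+\frac1{4t}$. Since $t\le1/4$, the point $g-2t\zeta$ lies in $K$. Also $L_0^*(g-2t\zeta)=f$. Hence $u_0^*=0$ and $\Lambda_0\le1$.

Lemma A.2 and (13) further give $\xi_i\ge3/4$ and

$$|\xi|\le\tfrac54\sqrt N+H\sqrt{m/n_1}\le2H\sqrt{m/n_1}.$$

Every $x$ with $L_1^*x=f$ satisfies $\langle x,\xi\rangle=\langle g,\xi\rangle=(1+t)\sum_i\xi_i$. So $\Lambda_1\ge1+t$. Moreover, $u_1^*=L_1^*(g-x^*)$ for some $x^*\in K$. Therefore, using (13) once more,

$$|u_1^*|\ge\frac{\langle g-x^*,\xi\rangle}{|\xi|}\ge\frac{3Nt}{4|\xi|}\ge\frac{3N\sqrt{n_1n_2}}{32H^2}\sqrt{\frac{n_2}m}\ge\frac1{128}\sqrt{\frac{n_2}m}.\qquad∎$$

**Theorem 4** *Let $0<\delta\le1$ and $0<\epsilon<1/8$. Denote the minimum (3) by $T_1$, and put $T_2=\min\{(N/\epsilon)^{1/3},N^{1/2}\}$. Then, for deterministic methods and every $d\ge1$,*

$$c_0T_1-2\le\mathcal N(N,\delta)\le CT_1\ln^4(2N/\delta),$$

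$$c_0T_2-2\le\mathcal M(N,\epsilon)\le CT_2\ln^5(2N/\epsilon).$$

*Proof.* For the lower bounds it suffices to take $d=1$. Indeed, if $L$ uses only the first coordinate of each block, then (2) depends only on the entries $(D_i)_{11}$ and $(c_i)_1$.

Suppose that $k$ solves suffice, and put $m=3k+5$. If $m>\sqrt N/1000$, both lower bounds hold. Otherwise Lemma 4 applies, with

$$n_2\ge c_0\min\{N/m,\ N^2/m^4\}.$$

The method has the same output for $L_0$ and $L_1$. For $(P)$ this forces $2\delta\sqrt N\ge|u_1^*|$, that is,

$$\delta\ge c_0\min\{m^{-1},\ N^{1/2}m^{-5/2}\}.$$

Hence $m\ge c_0T_1$. For the limit load problem it forces $\epsilon\ge t\ge\frac18\min\{1,\Theta/H\}$. Since $\epsilon<1/8$, this means $\epsilon\ge c_0N/m^3$, and $m\ge c_0T_2$.

For the upper bounds we combine Theorems 2 and 3 with two classical results, in which each step costs at most two solves.

- The accelerated projected gradient method, started at $0$, satisfies $q(x^k)-q^*\le2N/(k+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4).
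- The short-step method with the barrier $-\sum_i\ln(1-|x_i|^2)$, started at its analytic centre $0$, reaches $q(x)-q^*\le\bar\Delta$ in $C\sqrt N\,\ell$ Newton steps (Nesterov and Nemirovskii, 1994, Chapter 3).

By (4), these give the terms $\delta^{-1}$ and $N^{1/2}$ in $T_1$. The second result, applied to $q_0$ and $\bar\Delta$ from the proof of Theorem 3, gives the term $N^{1/2}$ in $T_2$. ∎

**Remark 1** *The operators in Lemma 4 are not finite element matrices, so Theorem 4 does not exclude faster methods for a particular differential operator. It also does not cover randomized methods, such as those based on estimating leverage scores (Lee and Sidford, 2014). The upper bounds count linear systems and not arithmetic operations. A system with variable $D$ may cost more than one with $D=0$, and the constants have not been optimized.*

## Appendix

The resisting oracle needs vectors with a few large positive entries which are orthogonal to a prescribed subspace. We construct them by means of the change of basis of Lewis (1978). The unit coordinate vectors are denoted by $e^i$.

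**Lemma A.1** *Let $T\subset\mathbb R^n$ be a subspace of dimension at most $m$, where $m\ge1$. There are a set $I'$ of at least $n/2$ indices and vectors $c^i$, $i\in I'$, such that*

$$e^i-c^i\perp T,\qquad\|c^i\|_\infty\le\frac{2m}n,\qquad\sum_{i\in I'}|c^i|^2\le2m.$$

*Proof.* We may assume $T\ne\{0\}$. Let $y_1,\dots,y_n$ be the rows of a matrix whose columns form a basis of $T$. The function $\sum_l|My_l|-\ln|\det M|$ attains its minimum over invertible matrices $M$. After the corresponding change of basis, the optimality condition reads

$$\sum_{l:\,y_l\ne0}\frac{y_ly_l^\top}{|y_l|}=I.\tag{A.1}$$

Taking traces gives $\sum_l|y_l|\le m$. Hence $I'=\{i:|y_i|\le2m/n\}$ has at least $n/2$ elements.

Put $c^i_l=\langle y_l,y_i\rangle/|y_l|$ if $y_l\ne0$, and $c^i_l=0$ otherwise. By (A.1), $\sum_lc^i_ly_l=y_i$, which means $e^i-c^i\perp T$. Clearly $|c_l^i|\le|y_i|$. Finally, (A.1) gives, for $y_l\neq0$,

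$$\sum_{i\in I'}(c_l^i)^2\le\frac{2m}n\sum_{i:\,y_i\ne0}\frac{\langle y_l,y_i\rangle^2}{|y_l|^2|y_i|}=\frac{2m}n.$$

Summation over $l$ completes the proof. ∎

The next lemma prevents the corrections $c^i$ from accumulating. It freezes the coordinates which have moved too far, a device familiar from discrepancy theory (see Lovett and Meka, 2015).

**Lemma A.2** *Let the height $h\ge1$ and the positive integers $m,P$ satisfy $mh\le N/256$ and $Ph\le N/256$. A request is a pair $(J,T)$, where $J$ is a set of at least $N/3$ indices and $T\subset\mathbb R^N$ is a subspace of dimension at most $m$.*

*Starting from $s=0$ and $F=\emptyset$, one can answer any $P$ successive requests as follows. Each answer adds to $s$ a vector supported in $J$ and orthogonal to $T$, adds to $F$ one new index from $J$, and preserves*

$$\|s-h\mathbf 1_F\|_\infty\le1/4.$$

*Proof.* We maintain $s=h\mathbf 1_F-v+w$, where after $k\le P$ requests

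$$0\le v_i\le\frac{8kh}N,\qquad\|w\|_\infty\le\frac3{16},\qquad|w|^2\le\frac{16kmh^2}N.\tag{A.2}$$

These bounds imply the assertion. They also give $|w|^2\le N/4096$.

Given $(J,T)$, put $I=\{i\in J\setminus F:|w_i|\le1/8\}$. This set has at least $N/3-N/256-N/64\ge N/4$ elements. Apply Lemma A.1 to the restriction of $T$ to $I$, and extend the vectors by zero. We obtain $I'\subset I$ with at least $N/8$ elements and $\|c^i\|_\infty\le8m/N$.

Let $\bar e$ and $\bar c$ be the means of $e^i$ and $c^i$ over $I'$. The mean of $|w-h(c^i-\bar c)|^2$ is at most $|w|^2+16mh^2/N$. Choose $i\in I'$ for which this quantity does not exceed its mean. Add $i$ to $F$, add $h\bar e$ to $v$, and add $-h(c^i-\bar c)$ to $w$.

The increment of $s$ is $h[(e^i-c^i)-(\bar e-\bar c)]$. It is supported in $I$ and orthogonal to $T$. The entries of $v$ grow by at most $8h/N$. The entries of $w$ change only on $I$, and there by at most $16mh/N\le1/16$. Thus (A.2) is preserved. ∎
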